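# When Adversarial Reprogramming Is Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Englert and Lazić showed that random two-layer ReLU networks can be adversarially reprogrammed, and that training on orthogonally separable data can remove this vulnerability. We determine when any architecture or training method can remove it.

Consider a noise-stable source task with Gaussian inputs, and let $q$ be the number of adaptive linear tests needed to solve it approximately. We prove that an additive program makes every sufficiently accurate classifier solve randomly embedded linear tasks whose margins are of order $\gamma\gg1/\sqrt q$. The program does not depend on the classifier. Conversely, for $\gamma\ll1/\sqrt q$, some accurate classifier resists all programs. Hence a noise-stable network can escape reprogramming only by being close to a shallow linear decision tree. For arbitrary source distributions and Gaussian adversarial tasks, we prove a duality between attacks and defences with explicit constants.

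## 1 Introduction

Elsayed, Goodfellow and Sohl-Dickstein (2019) discovered that a frozen network can be made to perform a new task by adding one fixed vector, the *adversarial program*, to all of its inputs. In their experiments trained networks were much more susceptible than untrained ones, which suggested that the source task matters. Yet the tasks they transferred between had little in common, so it was unclear which property of the source task is responsible.

Englert and Lazić (2022) proved two contrasting results. A random two-layer ReLU network of width $k$, at most the input dimension, can be reprogrammed for Bernoulli and Gaussian data models of difficulty up to about $\sqrt k$. On the other hand, gradient flow on orthogonally separable data collapses the network to two neurons, after which reprogramming can fail. Both proofs need an explicit description of the weights, which is unavailable for most trained networks. They leave the following question open.

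> Which source tasks can be learnt without becoming reprogrammable, if the architecture and the training method may be chosen freely?

### 1.1 Our contributions

For noise-stable source tasks with Gaussian inputs, we show that the answer is governed by linear decision tree depth. If the source task needs depth $q$, then every sufficiently accurate classifier can be reprogrammed, with accuracy approaching 100%, up to difficulty of order $\sqrt q$. This order is optimal. Thus a complexity measure of the task takes the place of the width in the threshold of Englert and Lazić. The classifier need only be measurable, the bounds do not depend on the dimension, and the attacker chooses nothing but an offset. These results are in Section 2.

The main ingredient is a structure theorem: a noise-stable function that is far from all shallow trees correlates, after a random restriction, with a quadratic form whose eigenvalues are all small.

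In Section 3 we drop every assumption on the source distribution. A single Gaussian width then separates two regimes. In one, a single attack succeeds against all classifiers that tolerate noise. In the other, some accurate classifier resists all attacks.

Section 4 discusses limitations. Appendix A covers related work, and Appendices B–D contain the proofs.

## 2 Source tasks with Gaussian inputs

**Basic notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. Unless stated otherwise, $g,g',g'',g_1,g_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^d$.

**Classifiers.** A classifier is a Borel function $f:\mathbb R^d\to[-1,1]$, which predicts $+1$ with probability $(1+f(x))/2$. The sign of any network is an example. Its error on a distribution of pairs $(x,y)$ is $\mathbb E[1-yf(x)]/2$, and its accuracy is one minus its error. A program $p$ turns $f$ into $f(p+\cdot)$. A label mapping $m\in\{\pm1\}$ further turns it into $mf(p+\cdot)$.

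**Source tasks.** In this section the source distribution is that of $(g,h(g))$, for a Borel function $h:\mathbb R^d\to\{\pm1\}$. For $\Gamma\ge1$, we call $h$ *$\Gamma$-stable* if
$$\mathbb P\{h(g)\ne h(\sqrt{1-s^2}\,g+sg')\}\le\Gamma s\qquad\text{for all }s\in(0,1].$$
Functions of bounded Gaussian surface area are stable (Ledoux, 1994). The sign of any polynomial of degree $n\ge2$ is $(n/2)$-stable (Kane, 2011).

A *linear decision tree* is a binary tree whose internal nodes test the sign of an affine function of the input, and whose leaves are labelled $\pm1$. Let $q_\varepsilon(h)$ be the least depth of such a tree with source error at most $\varepsilon$.

**Adversarial tasks.** Let $\sigma,\gamma\in(0,1)$ and $L\ge1$. A *$(\sigma,\gamma,L)$-task* is a random data distribution together with a random vector $\zeta$, its direction. We require that the joint law of $\zeta$ and one sample $(x,y)$ is given by
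$$x=\sigma\bigl(\alpha\zeta+\sqrt{1-\alpha^2}\,g''\bigr),\qquad \gamma\le y\alpha\le\min\{L\gamma,1\},\tag{1}$$
where $\zeta\sim N(0,I)$, $g''$ and $(\alpha,y)$ are independent. We call $\sigma$ the scale and $\gamma$ the margin. There are two main examples.

- *Gaussian data models.* Given $\zeta$, let $y$ be uniform and $x\sim N(y\sigma\gamma\zeta,\ \sigma^2(1-\gamma^2)I)$. We call this the *$(\sigma,\gamma)$-Gaussian task*. It is the model of Schmidt et al. (2018) with a random mean. For small $\gamma$, its difficulty in the sense of Englert and Lazić is about $1/\gamma$.
- *Linear tasks.* Let $(u,y)$ be any distribution of labelled unit vectors in $\mathbb R^n$ such that $\gamma\le y\theta^\top u\le L\gamma$ for some unit vector $\theta$. Put $x=\sigma Eu$, where $E$ is a $d\times n$ matrix of independent standard Gaussians, drawn once and not chosen by the attacker. Then (1) holds with $\zeta=E\theta$.

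If a fraction of the data violates the margin condition, that fraction is simply added to the error bounds below. For instance, the $n$-dimensional Bernoulli data model with class bias $\tau$ satisfies the condition with $\gamma=\tau$ and $L=3$, except on a fraction at most $2e^{-n\tau^2/2}$.

**Expected reprogramming error.** An *attack* draws $p$ from a distribution that depends on $\zeta$. Expected errors are taken over the task and this draw. Our main result is the following.

**Theorem 1.** *For all $\varepsilon\in(0,1/2)$ and $\Gamma,L\ge1$ there is a constant $C$ such that the following holds in every dimension. Suppose $h$ is $\Gamma$-stable, $q_\varepsilon(h)>q\ge1$, and $\sigma,\gamma\in(0,1)$. Then there is one attack under which every classifier with source error $\eta$ has expected error at most*
$$C\left(\eta+\sigma+\frac1{\sigma^2\gamma\sqrt q}\right)\tag{2}$$
*on every $(\sigma,\gamma,L)$-task.*

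When $\gamma\sqrt q>1$, the scale $\sigma=(\gamma\sqrt q)^{-1/3}$ gives error $O(\eta+(\gamma\sqrt q)^{-1/3})$. Below the threshold, the tree itself is a defence.

**Proposition 2.** *For any linear decision tree of depth $q$, the best accuracy on the $(\sigma,\gamma)$-Gaussian task, over all programs and both label mappings, has expectation at most $1/2+2\gamma\sqrt q$.*

**Corollary 3.** *Fix $\Gamma$ and $L$. Let $h_n$ be $\Gamma$-stable source tasks in arbitrary dimensions, and let $\gamma_n\in(0,1)$.*

1. *Suppose $\gamma_n^2q_\varepsilon(h_n)\to\infty$ for some $\varepsilon>0$. Then, at suitable scales $\sigma_n$, all classifiers with source errors tending to zero can be reprogrammed for all $(\sigma_n,\gamma_n,L)$-tasks with expected accuracy tending to $1$.*
2. *Suppose $\gamma_n^2q_\varepsilon(h_n)\to0$ for all $\varepsilon>0$. Then there are classifiers with source errors tending to zero whose best expected accuracy on the Gaussian tasks of margin $\gamma_n$ tends to $1/2$, at all scales.*

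We may also take $h$ to be the network itself. The two-neuron limit found by Englert and Lazić has a sign determined by three linear tests. The next corollary shows that a collapse of this kind is the only way in which a stable network can resist reprogramming.

**Corollary 4.** *For all $\varepsilon,\Gamma,L$ there exist $C$ and $\sigma$ such that, for every $\gamma$, every $\Gamma$-stable classifier has at least one of the following properties.*

- *It can be reprogrammed for all $(\sigma,\gamma,L)$-tasks with expected error at most $\varepsilon$.*
- *It agrees with a linear decision tree of depth at most $C/\gamma^2$ outside a set of Gaussian measure $\varepsilon$.*

**Adversarial program.** The attack is built from the following object. A *$q$-flat tilt of strength $\delta$* for $h$ consists of a number $s\in(0,1]$ and a random triple $(\mu,\Pi,M)$, independent of $g$, such that:

- $\Pi$ is an orthogonal projection, and $X:=\mu+s\Pi g$ is standard Gaussian;
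- $M=\Pi M\Pi$ is symmetric, $\|M\|\le1$ and $\|M\|_{\rm op}\le1/\sqrt q$;
- $\mathbb E[h(X)(g^\top Mg-\operatorname{tr}M)]\ge\delta$.

**Theorem 5.** *For all $\varepsilon,\Gamma$ there exist $q_0,\delta>0$ such that every $\Gamma$-stable $h$ with $q_\varepsilon(h)>q\ge q_0$ has a $q$-flat tilt of strength $\delta$.*

**Theorem 6.** *If a $\Gamma$-stable $h$ has a $q$-flat tilt of strength $\delta$, then the conclusion of Theorem 1 holds with $C$ depending only on $\delta,\Gamma,L$.*

The idea is that moving $X$ along $Mg$ crosses the class boundary with constant probability. Given $M$, the covariance of $Mg$ is at most $I/q$, so this motion can be hidden inside the weak isotropic signal $\sigma\gamma\zeta$. The program is essentially the crossing point.

As an example, take $h(x)=\operatorname{sgn}(x_1^2+\dots+x_k^2-k)$. It has a $k$-flat tilt of constant strength, with $\mu=0$, $\Pi=I$, $s=1$, and $M$ equal to $k^{-1/2}$ times the projection onto the first $k$ coordinates. Also $q_\varepsilon(h)=O(k/\varepsilon^2)$ by Lemma 10 below. Its critical margin is therefore of order $1/\sqrt k$.

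## 3 Arbitrary source tasks

**Gradient width.** Let $\nu$ be any distribution on $\mathbb R^d\times\{\pm1\}$, and let $\nu^\sigma$ be the result of adding $N(0,\sigma^2I)$ noise to its inputs. For a Lipschitz classifier $f$, define
$$\operatorname{lip}_f(v):=\sup_{x,\ a\ne0}\frac{|f(x+av)-f(x)|}{|a|},\qquad w(f):=\mathbb E\operatorname{lip}_f(g).$$
Thus $w(f)$ is the Gaussian width of the symmetrised set of gradients of $f$. Let $w_\varepsilon(\nu)$ be the infimum of $w(f)$ over Lipschitz classifiers with error at most $\varepsilon$ on $\nu$.

**Attacks and defences.** In this section an attack draws a label mapping along with the program.

**Theorem 7.** *Let $\nu$ be arbitrary and $\varepsilon\in(0,1/2)$, and consider the $(\sigma,\gamma)$-Gaussian task.*

1. *If $\sigma\gamma\,w_\varepsilon(\nu)>2$, then there is one attack under which every classifier with error $\eta$ on $\nu^\sigma$ has expected error at most $\eta/(2\varepsilon)$.*
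2. *If $\sigma\gamma\,w_\varepsilon(\nu)<2\beta$, then there is a classifier with error at most $\varepsilon$ on $\nu$ whose best accuracy, over all programs and label mappings, has expectation at most $1/2+\beta$.*

The second part is elementary. The first says that this simple defence is optimal up to a constant factor in the margin, provided accuracy under noise is required.

## 4 Conclusion and future work

A source task that needs many linear tests forces reprogrammability on every network that learns it well. No similarity between the source and adversarial tasks is required, and no choice of architecture or training avoids the effect.

The results have several limitations.

- The constant in Theorem 1 grows very quickly with $\Gamma/\varepsilon$ and $L$, and the source error must be small compared with its inverse.
- We prove that programs exist, but not that gradient methods find them.
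- Linear tasks are embedded by a dense random matrix. Padding and the axis-aligned Bernoulli tasks of Englert and Lazić are not covered.
- The two parts of Theorem 7 measure source error at different noise levels, and its defence makes randomised predictions. Corollary 3 has neither drawback.

Removing these restrictions, and treating more than two classes, are natural next steps.

## A Additional related works

**Theory of reprogramming.** Zheng et al. (2021) relate success to the alignment of input gradients. Yang, Tsai and Chen (2021) bound the target risk by the source risk plus an alignment error, and Chung et al. (2025) use spectra of neural tangent kernels. Ye, Chen and Liu (2026) bound the sample complexity of reprogramming and decompose its approximation error. These criteria involve the particular network, whereas we show from the source task alone that a good program exists. Hsu and Lai (2026) reach richer target classes, for random transformers.

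**Structure of stable functions.** Finding influential directions in Gaussian space is central to De, Mossel and Neeman (2019), and Diakonikolas et al. (2026) grow trees from such directions. Lowering the degree by one in each round of queries is a classical idea (see Buhrman and de Wolf, 2002). Lemmas 8 and 9 were suggested by weak monotonicity of quantum entropy, in the operator form of Lin, Kim and Hsieh (2023), and by entanglement of assistance (Smolin, Verstraete and Winter, 2005). Lemma 10 uses dithered quantisation with exactly Gaussian error (see Hegazy and Li, 2022).

**Duality.** The quantity $w(f)$ is a version of the gradient complexity of Eldan (2018). Bhagoji, Cullina and Mittal (2019) applied transport duality to adversarial examples. Lemma 13 is a conditional form of the construction by which Hua, Song and Tudose (2026) solved Talagrand's convexity problem.

## B Proof of the structure theorem

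We call the $j$ indices of a tensor $T\in(\mathbb R^d)^{\otimes j}$ its *slots*. For a set $S$ of slots, let $T_S$ be the flattening whose rows are indexed by the slots in $S$. Put
$$\rho_S(T):=T_ST_S^\top,\qquad |T|_S:=\bigl(\operatorname{tr}\rho_S(T)^2\bigr)^{1/4}.$$
Then $|\cdot|_S$ is a norm and $\operatorname{tr}\rho_S(T)=\|T\|^2$. Moreover, $\rho_u(T)$ is the partial trace of $\rho_{uv}(T)$ over $v$. An orthogonal projection acting on slots outside $S$ can only decrease $\rho_S(T)$ in the semidefinite order.

Let $T[g]$ be the contraction of slot $v$ with $g$. For $u\ne v$ we have
$$\mathbb E\|T[g]\|^2=\|T\|^2,\qquad \mathbb E\,|T[g]|_u^4\le|T|_u^4+2|T|_{uv}^4.\tag{3}$$
To see the inequality, write the flattening of $T[g]$ at $u$ as $\sum_a g(a)A_a$. The three Wick pairings give $|T|_u^4$, then $\sum_{a,b}\|A_aA_b^\top\|^2=|T|_{uv}^4$, and finally $\sum_{a,b}\operatorname{tr}((A_aA_b^\top)^2)\le|T|_{uv}^4$.

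Our first lemma expresses that one slot cannot be strongly tied to two others at once.

**Lemma 8.** *Let $j\ge3$, $\|T\|\le1$, and $\rho_u(T)\preceq\lambda^2I$ for all $u\ne v$. Then $T=\sum_{u\ne v}T^{(u)}$, where $\|T^{(u)}\|\le j$ and*
$$|T^{(u)}|_{u'},\ |T^{(u)}|_{u'v}\le j\sqrt\lambda\qquad\text{for all }u'\notin\{u,v\}.$$

*Proof.* Let $P_u$ be the spectral projection of $\rho_{uv}(T)$ onto eigenvalues above $\lambda^2$, acting on slots $u,v$. Let $Y_u:=P_uT$. Both $\rho_{uv}(T-Y_u)$ and $\rho_u(T-Y_u)$ are at most $\lambda^2I$ and have trace at most $1$. Hence
$$|T-Y_u|_u,\ |T-Y_u|_{uv}\le\sqrt\lambda.\tag{4}$$
We claim that also
$$|Y_u|_{u'},\ |Y_u|_{u'v}\le\sqrt\lambda\qquad\text{for }u'\notin\{u,v\}.\tag{5}$$
The first bound follows from $\rho_{u'}(Y_u)\preceq\lambda^2I$.

For the second, let $(A_a)$ be an orthonormal basis of the range of $P_u$, viewed as matrices with rows in slot $u$ and columns in slot $v$. Taking the partial trace of $P_u\preceq\rho_{uv}(T)/\lambda^2$ gives $\sum_aA_aA_a^\top\preceq I$. Similarly, write $\rho_{u'v}(Y_u)=\sum_b\operatorname{vec}(B_b)\operatorname{vec}(B_b)^\top$, where the matrices $B_b$ have rows in slot $u'$. Then $\sum_bB_bB_b^\top=\rho_{u'}(Y_u)\preceq\lambda^2I$.

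Fixing all indices of $Y_u$ outside $u,v,u'$ gives a tensor $\xi=\sum_aA_a\otimes x_a$ with $\sum_a\|x_a\|^2=\|\xi\|^2$. Letting $\rho_{u'v}(Y_u)$ act on slots $u',v$, we have
$$\langle\xi,\rho_{u'v}(Y_u)\xi\rangle=\sum_b\Bigl\|\sum_aA_aB_b^\top x_a\Bigr\|^2\le\sum_{a,b}\|B_b^\top x_a\|^2\le\lambda^2\|\xi\|^2.$$
Summing over the fixed indices yields $|Y_u|_{u'v}^4\le\lambda^2$, which proves (5).

Now fix $u_0\ne v$. Let $T^{(u)}:=Y_u$ for $u\ne u_0$, and let $T^{(u_0)}$ be the remainder. For each $u'\notin\{u_0,v\}$,
$$T^{(u_0)}=(T-Y_{u'})-\sum_{u\notin\{u_0,u',v\}}Y_u.$$
The lemma follows from (4), (5) and the triangle inequality. ∎

Next we reduce tensors to matrices, losing nothing that depends on $\lambda$ or $d$. For a matrix $A$ and a Borel function $H(g_1,\dots,g_j)$ with values in $[-1,1]$, define
$$\kappa_\lambda(A):=\max\{\langle A,M\rangle:\|M\|\le1,\ \|M\|_{\rm op}\le\lambda\},$$
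$$K_\lambda(H):=\sum_{u<u'}\mathbb E\,\kappa_\lambda\Bigl(\mathbb E\bigl[Hg_ug_{u'}^\top\bigm| g_i,\ i\notin\{u,u'\}\bigr]\Bigr).$$
We regard a tensor as a multilinear form in $g_1,\dots,g_j$. By Cauchy–Schwarz, $|\mathbb E[HT]|\le\|T\|$.

**Lemma 9.** *For all $j\ge2$ and $\beta>0$ there exists $\delta(j,\beta)>0$ with the following property. If $K_\lambda(H)\le\delta(j,\beta)$, $\|T\|\le1$, and $\rho_u(T)\preceq\lambda^2I$ for all slots but at most one, then $|\mathbb E[HT]|\le\beta$.*

*Proof.* For $j=2$ we have $\|T\|_{\rm op}\le\lambda$, so $\delta(2,\beta)=\beta$ works. For $j\ge3$ we use induction, and may assume $\beta\le1$. Set
$$R:=3j^4/\beta,\qquad\delta':=\delta(j-1,R^{-2}),\qquad\delta(j,\beta):=\delta'/R^2.$$
Let $v$ be the exceptional slot, or any slot if there is none. Apply Lemma 8, fix $u\neq v$, and put $Z:=T^{(u)}[g_v]$.

Obtain $Z'$ from $Z$ by projecting each slot $u'\ne u$ onto the eigenspaces of $\rho_{u'}(Z)$ with eigenvalues at most $R^2\lambda^2$. Then $\rho_{u'}(Z')\preceq R^2\lambda^2I$ for these slots. The projections commute, so (3) gives
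$$\mathbb E\|Z-Z'\|^2\le\sum_{u'\notin\{u,v\}}\frac{\mathbb E|Z|_{u'}^4}{R^2\lambda^2}\le\frac{3j^5}{R^2}.$$

Let $H'$ be $H$ with $g_v$ fixed, so that $\mathbb EK_\lambda(H')\le K_\lambda(H)$. By Markov's inequality, outside an event of probability at most $2j^2/R^2$ we have both $\|Z\|\le R$ and $K_\lambda(H')\le\delta'$. When these hold, the inductive hypothesis for $Z'/R$ gives $|\mathbb E[HZ'\mid g_v]|\le1/R$. The exceptional event contributes at most $\sqrt2j^2/R$, by Cauchy–Schwarz. Therefore
$$|\mathbb E[HT^{(u)}]|\le\bigl(\sqrt3j^{5/2}+1+\sqrt2j^2\bigr)/R\le3j^3/R.$$
Summing over $u$ completes the proof. ∎

A *measurement* of $X$ returns the real number $e^\top X$. Here $e$ is a unit vector, orthogonal to those already used, which may depend on earlier answers. If $X$ is standard Gaussian, then given the answers its unmeasured component is standard Gaussian on the unmeasured subspace. Stability lets us replace each measurement by a constant number of tests.

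**Lemma 10.** *If a $\Gamma$-stable $h$ can be predicted with error at most $\varepsilon/2$ from at most $n$ measurements, then $q_\varepsilon(h)\le64\Gamma n/\varepsilon^2$.*

*Proof.* Let $X\sim N(0,I)$ and $s:=\varepsilon/(4\Gamma)$. Running the predictor on $\sqrt{1-s^2}X+sg'$ predicts $h(X)$ with error at most $3\varepsilon/4$. Each answer is $\sqrt{1-s^2}\,e^\top X$ plus $N(0,s^2)$ noise that is independent of $X$ and of the past.

We simulate such an answer exactly. Draw $r$ distributed as the length of a standard Gaussian vector in $\mathbb R^3$. Round $\sqrt{1-s^2}\,e^\top X$ to the nearest point of a uniformly shifted grid of spacing $2sr$. Given $r$, $X$ and the past, the rounding error is uniform on $[-sr,sr]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$, so averaging over $r$ makes the error $N(0,s^2)$.

Scanning outwards from zero finds the grid point with at most $3+|e^\top X|/(2sr)$ linear tests. Here $e^\top X$ is standard Gaussian and independent of $r$, and $\mathbb E[1/r]\le1$. The expected total number of tests is thus at most $4n/s$.

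Stopping before the number of tests exceeds $64\Gamma n/\varepsilon^2$ adds at most $\varepsilon/4$ to the error. Fixing the auxiliary randomness suitably gives the required tree. ∎

*Proof of Theorem 5.* Write $W_j$ for the squared norm of the Hermite component of degree $j$, and $W_{>j}$ for the sum over higher degrees. Stability gives
$$\sum_j\bigl(1-(1-s^2)^{j/2}\bigr)W_j(h)\le2\Gamma s.$$
Taking $s=1/\sqrt k$ shows that $W_{>k}(h)\le6\Gamma/\sqrt k$. Fix $k$ so that this is at most $\varepsilon/2$. Put $q_0:=64\Gamma k/\varepsilon^2$ and $\lambda:=\sqrt{q_0/q}\le1$.

We measure the input in rounds $j=k,k-1,\dots,1$. At the start of round $j$, let $\mu_j$ be the measured component and $\Pi_j$ the projection onto the unmeasured subspace. Put
$$h_j(x):=h(\mu_j+\Pi_jx),\qquad T_j:=\mathbb E_g[h_j(g)\operatorname{He}_j(g)]/\sqrt{j!}\,,$$
where $\operatorname{He}_j$ is the Hermite tensor. Thus $T_j$ is symmetric and $\|T_j\|^2=W_j(h_j)\le1$.

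For $j\ge2$, measure the eigenvectors of $\rho_1(T_j)$ with eigenvalues above $\lambda^2$. For $j=1$, measure the direction of $T_1$ if it is nonzero. These choices can be made measurably, and they use at most $k/\lambda^2$ measurements in total. Let $T_j'$ be $T_j$ with every slot projected onto the new unmeasured subspace. Then $T_1'=0$, and $\rho_u(T_j')\preceq\lambda^2I$ for all slots $u$.

Expand $h_j$ in Hermite monomials, in an orthonormal basis containing the new directions. Consider a monomial of degree at least $j$ in the remaining directions. Either its total degree exceeds $j$, or it is one of the monomials counted by $T_j'$. Hence
$$\mathbb EW_{>j-1}(h_{j-1})\le\mathbb EW_{>j}(h_j)+\mathbb E\|T_j'\|^2,$$
where $h_0$ is the final restriction. Predicting the sign of the mean of $h_0$ therefore has error at most
$$\tfrac12\mathbb EW_{>0}(h_0)\le\tfrac\varepsilon4+\tfrac12\sum_{j=2}^k\mathbb E\|T_j'\|^2.$$
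If this were at most $\varepsilon/2$, Lemma 10 would give $q_\varepsilon(h)\le q$. So some $j\ge2$ has $\mathbb E\|T_j'\|^2>\varepsilon/(2k)$. For this $j$, we have $\|T_j'\|^2>\varepsilon/(4k)$ with probability at least $\varepsilon/(4k)$.

Let $H:=h_j((g_1+\dots+g_j)/\sqrt j)$. Conditionally on $(\mu_j,\Pi_j)$, Gaussian integration by parts gives
$$\mathbb E[H\,T_j'(g_1,\dots,g_j)]=\sqrt{j!}\,j^{-j/2}\|T_j'\|^2.$$
By Lemma 9, $K_\lambda(H)>\delta\bigl(j,k^{-k/2}\varepsilon/(4k)\bigr)$ with probability at least $\varepsilon/(4k)$. Since $H$ is symmetric, the matrix
$$A:=\mathbb E[Hg_1g_2^\top\mid\mu_j,\Pi_j,g_3,\dots,g_j]$$
satisfies $\mathbb E\kappa_\lambda(A)\ge c$, for some $c>0$ depending only on $\varepsilon$ and $\Gamma$.

Set
$$s:=\sqrt{2/j},\quad\Pi:=\Pi_j,\quad\mu:=\mu_j+\Pi(g_3+\dots+g_j)/\sqrt j,\quad g:=(g_1+g_2)/\sqrt2.$$
Then $X=\mu+s\Pi g$ is standard Gaussian and $H=h(X)$. Because $\mathbb E[g_1g_2^\top\mid g]=(gg^\top-I)/2$, we have
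$$A=\tfrac12\mathbb E_g[h(X)(gg^\top-I)].$$
In particular $A$ is symmetric and $A=\Pi A\Pi$. Choose measurably a maximiser $M'$ in $\kappa_\lambda(A)$. Then $M:=\Pi(M'+M'^\top)\Pi/(2\sqrt{q_0})$ gives a $q$-flat tilt of strength $2c/\sqrt{q_0}$. ∎

## C Proofs for reprogramming with Gaussian source inputs

We work under the assumptions of Theorem 6, and may suppose $L\ge2$. Constants depend only on $\delta,\Gamma,L$. Write $\omega:=(\mu,\Pi,M,g)$ and $Q:=g^\top Mg-\operatorname{tr}M$, and consider the random line segment
$$X_a:=X+asMg=\mu+s\Pi(I+aM)g,\qquad|a|\le1/4.$$

**Lemma 11.** *There are constants $c_1,C_1,C_2>0$, a rational constant $a_0\in(0,1/8]$, and an event $\mathcal G$ determined by $\omega$, such that for all $|a|,|a'|\le1/4$:*

1. *$\mathbb P\{\mathcal G,\ h(X_0)\ne h(X_{a_0})\}\ge3c_1$;*
2. *$\mathbb E[1_{\mathcal G}\varphi(X_a)]\le C_1\mathbb E\varphi(X)$ for every Borel $\varphi\ge0$;*
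3. *$\mathbb P\{\mathcal G,\ h(X_a)\ne h(X_{a'})\}\le C_2|a-a'|$.*

*Proof.* Condition on $(\mu,\Pi,M)$, and let $D_a$ be the density of $(I+aM)g$ relative to $N(0,I)$. Work in an eigenbasis of $M$, with eigenvalues $m_i$, and put $b_i:=(1+am_i)^2-1$. Then $|b_i|\le9/16$ and $\sum_i b_i^2\le6a^2$, so
$$\mathbb ED_a(g)^2=\prod_i(1-b_i^2)^{-1/2}=1+\tfrac12\sum_ib_i^2+O(a^4).$$
The Hermite component of $D_a$ of degree two is $\frac12\sum_ib_i(x_i^2-1)$, whose squared norm is $\frac12\sum_ib_i^2$. It follows that $D_a(g)=1+aQ+O(a^2)$ in $L^2$, with an absolute constant. Removing the conditioning, for $a>0$ we obtain
$$\mathbb Eh(X_a)-\mathbb Eh(X_0)\ge a\delta-O(a^2).$$
Hence a small enough $a_0$ satisfies $\mathbb P\{h(X_0)\ne h(X_{a_0})\}\ge a_0\delta/4=:4c_1$.

Since $\mathbb EQ^2\le2$ and $\mathbb E\|Mg\|^2\le1$, there is a constant $R$ such that $\mathcal G:=\{|Q|\le R,\ \|Mg\|\le R\}$ has probability at least $1-c_1$. This proves part 1.

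On $\mathcal G$ we have
$$\ln D_a((I+aM)g)=aQ+\tfrac12a^2\|Mg\|^2+a\operatorname{tr}M-\ln\det(I+aM)\le R+R^2+1.$$
A change of variables now gives part 2.

For part 3, let $\Delta:=|a-a'|>0$ and $\varphi(x):=\mathbb P\{h(\sqrt{1-\Delta^2}\,x+\Delta g')\ne h(x)\}$. On $\mathcal G$, the Gaussians that define $\varphi(X_a)$ and $\varphi(X_{a'})$ have covariance $\Delta^2I$ and means at most $R\Delta$ apart. Their total variation distance is therefore at most $1-c$, for a constant $c>0$. If also $h(X_a)\ne h(X_{a'})$, then $\varphi(X_a)+\varphi(X_{a'})\ge c$. By part 2 and stability, this happens with probability at most $2C_1\Gamma\Delta/c$. ∎

Next we find a stretch of the line on which $h$ looks like a single step.

**Lemma 12.** *There are a constant $c_2>0$, deterministic $a_*\in\mathbb R$, $\ell>0$ and $m\in\{\pm1\}$ with $|a_*|+L\ell\le1/4$, and an event $\mathcal E\subseteq\mathcal G$ determined by $\omega$, with the following properties. We have $\mathbb P(\mathcal E)\ge c_2$. For each $a$ with $\ell\le|a-a_*|\le L\ell$, almost surely on $\mathcal E$,*
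$$h(X_a)=m\operatorname{sgn}(a-a_*).$$

*Proof.* Restrict $a\mapsto h(X_a)$ to the rationals in $(-1/4,1/4)$. By Lemma 11(3) and monotone convergence, its expected number of sign changes on $\mathcal G$ within an interval $J$ is at most $C_2|J|$. Call a real point a *jump* if the restricted function is constant in none of its neighbourhoods. An open interval contains no more jumps than sign changes.

Let $N:=\lceil C_2/c_1\rceil$ and $b:=\min\{a_0/4,\ c_1/(8C_2)\}$. By Lemma 11(1) and Markov's inequality, with probability at least $c_1$ all of the following hold:

- $\mathcal G$ occurs and $h(X_0)\ne h(X_{a_0})$;
- there are at most $N$ jumps;
- no jump is within distance $b$ of $0$ or $a_0$.

Suppose they hold, and consider the scales $\ell=b(4L)^{-i}$ for $1\le i\le N^2$. The intervals $(\ell/2,2L\ell]$ are disjoint, so one of them contains no distance between two jumps. At that scale, the jumps form clusters of diameter at most $\ell/2$ which are more than $2L\ell$ apart.

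Since $h(X_0)\ne h(X_{a_0})$, the function takes different values on the two sides of some cluster in $(b,a_0-b)$. Choose $a_*\in(\ell/2)\mathbb Z$ within $\ell/4$ of the left end of that cluster. The cluster lies within $3\ell/4$ of $a_*$, and all other jumps are further than $L\ell$ from $a_*$. So for a suitable $m$, the claimed identity holds at all rational $a$ in the stated range.

The number of possible triples $(a_*,\ell,m)$ is bounded by a constant. Hence one fixed triple works on an event $\mathcal E$ of constant probability. Lemma 11(3) extends the identity, almost surely, to each real $a$ in the range. ∎

*Proof of Theorem 6.* Let $\beta:=1/(\sigma^2\gamma\sqrt q)$. We may assume $\beta\le1/2$, since otherwise (2) is trivial. Define
$$B:=\frac{m\ell s\sqrt{1-\sigma^2}}{\sigma\gamma}M,\qquad\zeta:=Bg+(I-B^2)^{1/2}g',\qquad p:=\sqrt{1-\sigma^2}\,X_{a_*}.$$
Then $\|B\|_{\rm op}\le\beta$, and $\zeta$ is standard Gaussian given $(\mu,\Pi,M)$. Let $\pi(\zeta):=\mathbb P(\mathcal E\mid\zeta)$. The attack draws $p$ from its conditional law given $\zeta$ and $\mathcal E$, and acts arbitrarily if $\pi(\zeta)=0$.

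First we show that $\pi(\zeta)$ is rarely small. Given $(\mu,\Pi,M)$, the operator $\varphi\mapsto\mathbb E[\varphi(\zeta)\mid g]$ is diagonal on Hermite monomials in an eigenbasis of $B$. Its eigenvalues are products of eigenvalues of $B$, so its norm on functions of mean zero is at most $\beta$. Thus, for every $\varphi$ with mean zero and variance one under $N(0,I)$,
$$\mathbb E[\pi(\zeta)\varphi(\zeta)]=\mathbb E\bigl[1_{\mathcal E}\,\mathbb E[\varphi(\zeta)\mid\omega]\bigr]\le\beta.$$
Hence $\operatorname{Var}\pi(\zeta)\le\beta^2$, and by Chebyshev's inequality
$$\mathbb P\{\pi(\zeta)<c_2/2\}\le4\beta^2/c_2^2.\tag{6}$$

Now generate $(x,y)$ by (1), with $(\alpha,y,g'')$ independent of $(\omega,g')$. Then
$$p+x=\sqrt{1-\sigma^2}\,X_a+\sigma\xi,\qquad a:=a_*+m\ell\alpha/\gamma,$$
where $\xi\sim N(0,I-\alpha^2B^2)$ given $(\omega,\alpha,y)$. By Lemma 12, we have $h(X_a)=y$ almost surely on $\mathcal E$. Also
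$$\|\alpha^2B^2\|\le(L\ell/\sigma)^2\,\|M\|_{\rm op}\|M\|\le\beta.$$
The Gaussian relative entropy formula and Pinsker's inequality therefore put the conditional law of $\xi$ within total variation distance $\beta$ of $N(0,I)$.

Let $f$ have source error $\eta$, and define
$$\varphi(z):=\tfrac12\mathbb E\bigl[1-h(z)f(\sqrt{1-\sigma^2}\,z+\sigma g'')\bigr].$$
By stability, $\mathbb E\varphi(X)\le\eta+\Gamma\sigma$. Writing $\Lambda:=(1-yf(p+x))/2$, Lemma 11(2) gives
$$\mathbb E[1_{\mathcal E}\Lambda]\le\beta+\mathbb E[1_{\mathcal G}\varphi(X_a)]\le\beta+C_1(\eta+\Gamma\sigma).$$

Given $\zeta$, the sample is independent of $\omega$. So the conditional expected error of the attack is $\mathbb E[1_{\mathcal E}\Lambda\mid\zeta]/\pi(\zeta)$. By (6), its expected error is at most
$$\frac{4\beta^2}{c_2^2}+\frac2{c_2}\bigl(\beta+C_1(\eta+\Gamma\sigma)\bigr),$$
which is bounded as in (2). ∎

*Proof of Theorem 1.* For $q\ge q_0$, combine Theorems 5 and 6. For $q<q_0$, the bound is trivial once $C\ge\sqrt{q_0}$. ∎

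*Proof of Proposition 2.* We may assume $q\ge1$ and $\gamma\le1/2$. For each of the at most $2^q$ leaves $l$, let $\Pi_l$ project onto the span of the normals of the tests on its path. The tree can be simulated by measuring the Gram–Schmidt orthonormalisations of these normals.

Fix $\zeta$ and any program. By the chain rule, the relative entropy between the transcripts under $y=1$ and $y=-1$ is at most
$$\frac{2\gamma^2}{1-\gamma^2}\max_l\|\Pi_l\zeta\|^2.$$
By Pinsker's inequality, the accuracy under either label mapping is at most
$$\frac12+\frac{\gamma}{2\sqrt{1-\gamma^2}}\max_l\|\Pi_l\zeta\|.$$
Gaussian concentration gives $\mathbb E\max_l\|\Pi_l\zeta\|\le\sqrt q+\sqrt{2q\ln2}$, and the claim follows. ∎

*Proof of Corollary 3.* For part 1, apply Theorem 1 with $q=q_\varepsilon(h_n)-1$ and $\sigma_n=(\gamma_n\sqrt q)^{-1/3}$. For part 2, choose $\varepsilon_n\to0$ slowly enough that $\gamma_n^2q_{\varepsilon_n}(h_n)\to0$, and apply Proposition 2 to the corresponding trees. ∎

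*Proof of Corollary 4.* Apply Theorem 1 with $f=h$, so that $\eta=0$. With its constant $C$, take $\sigma=\varepsilon/(2C)$ and $q=\lceil(2C/(\varepsilon\sigma^2\gamma))^2\rceil$. If $q_\varepsilon(h)>q$ then the first property holds, and otherwise the second does. ∎

## D Proofs for arbitrary source tasks

We write $U\preceq_{\rm cx}V$ if $\mathbb E\psi(U)\le\mathbb E\psi(V)$ for all convex $\psi$. We use three known results.

- **(S)** Let $\nu_+,\nu_-$ be finite Borel measures on $\mathbb R^d$, and let $\mathcal R$ be a closed relation. The maximum mass of a measure on $\mathcal R$ with marginals at most $\nu_+$ and $\nu_-$ equals the infimum of $\nu_+(A^c)+\nu_-(B^c)$ over Borel sets $A,B$ with $(A\times B)\cap\mathcal R=\emptyset$. This is Theorem 11 of Strassen (1965), after padding both measures with isolated points related to nothing.
- **(H)** Suppose $U$ takes finitely many values and $U\preceq_{\rm cx}cg$ for some $c\in(0,1)$. Then $U$ can be coupled with $\zeta\sim N(0,I)$ so that $\mathbb E[\zeta\mid U]=U$, and every conditional law of $\zeta$ has a smooth log-concave density relative to $N(0,I)$ (Hua, Song and Tudose, 2026, Proposition 3.3).
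- **(A)** A random vector with such a density is, after centring, the average of two possibly dependent standard Gaussian vectors. This combines the contraction theorem of Caffarelli (2000) with a lemma of Song (see Hua, Song and Tudose, 2026, Lemma 2.3 and Theorem 2.4).

**Lemma 13.** *Let $U$ be a continuous function of a random vector $\omega$, with $U\preceq_{\rm cx}g$. Then $\omega$ can be coupled with standard Gaussian vectors $\zeta,g_+,g_-$ so that*
$$\zeta=U+(g_+-g_-)/2,$$
*and each of $g_+$ and $g_-$ is, on its own, independent of $\omega$.*

*Proof.* Let $U_n:=(1-1/n)\,\mathbb E[U\mid\mathcal F_n]$, where the finite $\sigma$-algebras $\mathcal F_n$ increase to the one generated by $\omega$. Then $U_n\to U$ in $L^1$, and $U_n\preceq_{\rm cx}(1-1/n)g$.

Apply (H) to $U_n$, and then (A) conditionally on each value of $U_n$, using fresh randomness. This gives $\zeta=U_n+(g_+-g_-)/2$, where each of $g_\pm$ has conditional law $N(0,I)$ given $\omega$. The laws of $(\omega,\zeta,g_+,g_-)$ are tight, and any weak limit point has the required properties. ∎

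Let $\nu_\pm(A):=\nu(A\times\{\pm1\})$. Let $\mathcal P$ be the set of probability laws of pairs $(z_+,z_-)$ with marginals at most $\nu_+/\varepsilon$ and $\nu_-/\varepsilon$. This set is convex and weakly compact.

**Lemma 14.** *If $t\,w_\varepsilon(\nu)>2$, then some law in $\mathcal P$ satisfies $m(z_+-z_-)/(2t)\preceq_{\rm cx}g$, where $m$ is an independent uniform sign.*

*Proof.* Let $\Psi$ be the set of even, convex, Lipschitz functions $\psi\not\equiv0$ with $\psi(0)=0$. We first show that for each $\psi\in\Psi$, some law in $\mathcal P$ satisfies
$$\psi((z_+-z_-)/2)\le\mathbb E\psi(tg)\quad\text{almost surely}.\tag{7}$$
Normalise so that $\mathbb E\psi(tg)=1$, and let $|\cdot|$ be the seminorm with unit ball $\{\psi\le1\}$. Convexity gives $|v|\le1+\psi(v)$, so $\mathbb E|g|\le2/t$.

Suppose no law satisfies (7). By (S), there are sets $A,B$ with $\nu_+(A^c)+\nu_-(B^c)<\varepsilon$ and $|a-b|>2$ for all $a\in A$ and $b\in B$. The classifier
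$$f(x):=\max\Bigl\{-1,\ 1-\inf_{a\in A}|x-a|\Bigr\}$$
equals $1$ on $A$ and $-1$ on $B$, so its error is below $\varepsilon$. But $w(f)\le\mathbb E|g|\le2/t<w_\varepsilon(\nu)$, a contradiction.

We now find one law that works for all $\psi$. For $\pi\in\mathcal P$, let
$$\Phi(\pi,\psi):=\mathbb E_\pi\psi((z_+-z_-)/2)-\mathbb E\psi(tg),$$
which is lower semicontinuous in $\pi$. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ with $\mathbb E\|z_+-z_-\|<\infty$. It is convex, and it is nonempty by (7).

Fix $\psi_1,\dots,\psi_n\in\Psi$ and $\tau>0$. Suppose no $\pi\in\mathcal P_0$ has $\Phi(\pi,\psi_i)<\tau$ for all $i$. Separation in $\mathbb R^n$ then gives a convex combination $\psi$ of the $\psi_i$ with $\Phi(\cdot,\psi)\ge\tau$ on $\mathcal P_0$. However, (7) applied to $\psi+c\|\cdot\|$ gives $\pi\in\mathcal P_0$ with $\Phi(\pi,\psi)\le c\,\mathbb E\|tg\|$. For small $c>0$ this is a contradiction.

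By compactness, some $\pi\in\mathcal P$ therefore has $\Phi(\pi,\psi)\le0$ for all $\psi\in\Psi$. For symmetric random vectors only the even part of a test function matters. Every convex function is an increasing limit of convex Lipschitz functions, so the lemma follows. ∎

*Proof of Theorem 7.* Put $t:=\sigma\gamma$. For part 1, take $\omega=(z_+,z_-,m)$ from Lemma 14, and apply Lemma 13 to $U=m(z_+-z_-)/(2t)$. Define
$$p:=\frac{z_++z_-}2+t\,\frac{g_++g_-}2.$$
The attack draws $(p,m)$ from its conditional law given $\zeta$. A sample $x=yt\zeta+\sqrt{\sigma^2-t^2}\,g''$ of the Gaussian task then satisfies
$$p+x=z_{my}+t\,g_y+\sqrt{\sigma^2-t^2}\,g''.$$
Given $(\omega,y)$, the last two terms sum to $N(0,\sigma^2I)$ noise. The sign $my$ is uniform and independent of $(z_+,z_-)$. Hence the law of $(p+x,\,my)$ is at most $\nu^\sigma/(2\varepsilon)$. The expected error $\mathbb E[1-myf(p+x)]/2$ is therefore at most $\eta/(2\varepsilon)$.

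For part 2, take $f$ with error at most $\varepsilon$ and $t\,w(f)<2\beta$. Write $\xi:=\sqrt{\sigma^2-t^2}\,g''$. For any $\zeta$, $p$ and $m$, the accuracy equals
$$\frac12+\frac m4\,\mathbb E_\xi\bigl[f(p+t\zeta+\xi)-f(p-t\zeta+\xi)\bigr]\le\frac12+\frac t2\operatorname{lip}_f(\zeta).$$
Taking the expectation over $\zeta$ completes the proof. ∎
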